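# A Short Proof of the POMS Guarantee for Multiset Selection with Size Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the selection of a multiset of size at most $k$, from $n$ items with capacities at most $c_{\max}$, so as to maximize a monotone non-negative function $f$. Qian, Zhang, Tang, and Yao (2018) proved that their algorithm POMS reaches the ratio $\max\{1-e^{-\beta_f},(\alpha_f/2)(1-e^{-\alpha_f})\}$ within $2ec_{\max}k^2n$ expected iterations, where $\alpha_f$ and $\beta_f$ are the submodularity and DR-submodularity ratios. Their proof analyzes the algorithm once for each term, and the second analysis has to repair a solution that exceeds the budget. We give a self-contained proof with one lemma and one progress measure, in which the budget is never exceeded. For the same algorithm, assumptions and time bound, it yields the ratio $1-e^{-\max\{\beta_f,\alpha_f/2\}}$, which is at least the original one.

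## Introduction

In multiset selection, a budget of $k$ units is distributed among $n$ items, and an item may receive several units. Budget allocation among marketing channels is a typical example (Alon, Gamzu, and Tennenholtz 2012). For monotone objectives with diminishing returns, adding one unit at a time greedily gives the ratio $1-1/e$ (Soma et al. 2014), as it does for sets (Nemhauser, Wolsey, and Fisher 1978).

Qian et al. (2018) treated arbitrary monotone objectives with the Pareto optimization algorithm POMS. Their main theorem gives the ratio

$$\max\{1-e^{-\beta_f},\ (\alpha_f/2)(1-e^{-\alpha_f})\}. \tag{1}$$

Its proof, the only one we know of, has two parts, each with its own lemma and progress measure. The first part follows additions of single units. The second and harder part follows additions of several copies of an item, using an auxiliary step counter and the AM-GM inequality, until an addition exceeds the budget. It then bounds the value of the infeasible solution by the values of two feasible ones. One of these is the best multiset supported on a single item, which needs a waiting-time argument of its own.

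Additions of unequal size also occur for monotone submodular *set* functions under a knapsack constraint. There, augmented greedy algorithms achieve the ratio $1/2$ (Yaroslavtsev, Zhou, and Avdiukhin 2020; Feldman, Nutov, and Shoham 2020), and so does an evolutionary algorithm (Zhu, Basu, and Pavan 2024). These analyses reserve room for the costliest item of an optimal solution, and examine separately the solutions augmented by that item. Liu and Qian (2025) obtained $1/2$ in the same setting for POMC, a close relative of POMS.

This paper shows that the second part of the original proof can be dropped. We borrow the idea of reserving room for the largest part of an optimal solution, but do not examine the addition of that part separately. Instead, we give every addition a weight proportional to its size, truncated at 1. The additions leading to an optimal solution then have total weight at most 2, so plain averaging finds one that is both good and affordable.

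The contributions are the following.

- We prove a single one-step inequality for monotone non-negative objectives that covers both $\alpha_f$ and $\beta_f$ (**Lemma 1**).
- We deduce that POMS reaches the ratio $1-e^{-\max\{\beta_f,\alpha_f/2\}}$, and hence (1), within the original time bound (**Theorem 1**). The proof needs no infeasible solution, best single item, step counter or AM-GM inequality.

The other ingredients are known. Telescoping and averaging go back to Nemhauser, Wolsey, and Fisher (1978). Tracking the archive by a quantity $J_{\max}$ follows Friedrich and Neumann (2015) and Qian, Yu, and Zhou (2015). Qian et al. (2018) use both techniques. Truncated sizes are familiar in other contexts, such as knapsack-cover inequalities (Carr et al. 2000). Our proof invokes no result from any of these papers.

The next two sections recall the problem and the algorithm. The analysis and a short conclusion follow.

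## Preliminaries

**The General Problem.** A multiset over $V=\{v_1,\dots,v_n\}$ is identified with its vector of multiplicities $\boldsymbol x\in\mathbb Z_+^V$, and its size is $|\boldsymbol x|=\sum_i x_i$. We write $\boldsymbol\chi_i$ for the $i$-th unit vector and $[n]$ for $\{1,\dots,n\}$. The order $\le$ and the maximum $\vee$ are taken coordinate-wise. A function $f$ is *monotone* if $\boldsymbol x\le\boldsymbol y$ implies $f(\boldsymbol x)\le f(\boldsymbol y)$.

**Definition 1** (The General Problem)**.** *The input is a monotone function $f:\mathbb Z_+^V\to\mathbb R_+$, a capacity vector $\boldsymbol c\in\mathbb Z_+^V$ and a budget $k\in\mathbb Z_+$. The task is to maximize $f(\boldsymbol x)$ subject to $\boldsymbol x\le\boldsymbol c$ and $|\boldsymbol x|\le k$.*

We take $k\ge1$ and all $c_i\ge1$, since the case $k=0$ is trivial and items of capacity zero can be discarded. Let $c_{\max}=\max_i c_i$, let $OPT$ be the optimal value, and let

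$$g(\boldsymbol x)=OPT-f(\boldsymbol x)$$

be the *gap* of $\boldsymbol x$.

## The POMS Algorithm

POMS (Qian et al. 2018) compares solutions by value and by size. Put $f_1(\boldsymbol x)=f(\boldsymbol x)$ if $|\boldsymbol x|<2k$, and $f_1(\boldsymbol x)=-\infty$ otherwise. We say that $\boldsymbol z$ *weakly dominates* $\boldsymbol x$ if $f_1(\boldsymbol z)\ge f_1(\boldsymbol x)$ and $|\boldsymbol z|\le|\boldsymbol x|$. It *dominates* $\boldsymbol x$ if, in addition, one of these inequalities is strict.

**Algorithm 1** (POMS). Start with the archive $P=\{\boldsymbol 0\}$ and perform $T$ iterations of the following steps.

1. Draw $\boldsymbol x$ uniformly from $P$.
2. Generate $\boldsymbol x'$ from $\boldsymbol x$: independently for each $i$, with probability $1/n$, replace $x_i$ by a uniform element of $\{0,\dots,c_i\}\setminus\{x_i\}$.
3. Unless a member of $P$ dominates $\boldsymbol x'$, delete the members that $\boldsymbol x'$ weakly dominates and insert $\boldsymbol x'$.

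Output a member of $P$ of largest value among those of size at most $k$.

Every generated solution respects the capacities. We use two further properties of the algorithm.

**(A)** *Once a solution has appeared, initially or in step 2, the archive contains a solution weakly dominating it at the end of every iteration from then on.* Indeed, step 3 rejects or deletes a solution only in favor of one that weakly dominates it, and weak domination is transitive.

**(B)** *If $\boldsymbol x'\le\boldsymbol c$ differs from some $\boldsymbol x\in P$ in exactly one coordinate, the next iteration generates $\boldsymbol x'$ with probability at least $1/(2ec_{\max}kn)$.* By (A), $\boldsymbol 0$ stays in $P$, and it dominates every solution of size at least $2k$. Step 3 keeps at most one solution of each size, so $|P|\le2k$. The probability is therefore at least

$$\frac1{2k}\cdot\frac1{nc_{\max}}\Big(1-\frac1n\Big)^{n-1}\ge\frac1{2ec_{\max}kn}.$$

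## Theoretical Analysis

We recall the two ratios, prove the guarantee, and then specialize it to submodular objectives.

### Submodularity and DR-Submodularity Ratio

**Definition 2** (Qian et al. 2018)**.** *For monotone $f$, consider the inequality*

$$f(\boldsymbol x+\boldsymbol\chi_i)-f(\boldsymbol x)\ge\lambda\,\big(f(\boldsymbol y+\boldsymbol\chi_i)-f(\boldsymbol y)\big).$$

*The DR-submodularity ratio $\beta_f$ is the largest $\lambda\in[0,1]$ for which it holds for all $\boldsymbol x\le\boldsymbol y$ and all $i$. The submodularity ratio $\alpha_f$ is the largest $\lambda\in[0,1]$ for which it holds for all $\boldsymbol x\le\boldsymbol y$ and all $i$ with $x_i=y_i$.*

These are the original definitions with the denominators cleared. Let $\boldsymbol x\le\boldsymbol y$ and $x_i=y_i$. Summing the inequality for $\alpha_f$ over the pairs $(\boldsymbol x+s\boldsymbol\chi_i,\ \boldsymbol y+s\boldsymbol\chi_i)$, for $s=0,\dots,l-1$, gives

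$$f(\boldsymbol x+l\boldsymbol\chi_i)-f(\boldsymbol x)\ge\alpha_f\big(f(\boldsymbol y+l\boldsymbol\chi_i)-f(\boldsymbol y)\big). \tag{2}$$

### Approximation Guarantee

Throughout, let

$$\gamma=\max\{\beta_f,\ \alpha_f/2\}.$$

Lemma 1 provides a threshold $K$, together with additions that shrink the gap and are small enough to fit into any solution of size below $K$. Theorem 1 follows by waiting for at most $K$ such additions.

**Lemma 1.** *For every instance of Definition 1 with $OPT>0$, there is $K\in[k]$ with the following property, where $w(l)=\min\{l/K,1\}$. For every $\boldsymbol x\le\boldsymbol c$ with $g(\boldsymbol x)>0$, there are $i\in[n]$ and $l\in[k-K+1]$ such that $\boldsymbol x+l\boldsymbol\chi_i\le\boldsymbol c$ and*

$$f(\boldsymbol x+l\boldsymbol\chi_i)-f(\boldsymbol x)\ge\gamma\,w(l)\,g(\boldsymbol x).$$

*Proof.* Fix an optimal solution $\boldsymbol x^*$, the same for all $\boldsymbol x$. By monotonicity we may take $\boldsymbol x^*\ne\boldsymbol 0$. We walk from $\boldsymbol x$ to $\boldsymbol x\vee\boldsymbol x^*$ in steps of the form $\boldsymbol y\to\boldsymbol y+l\boldsymbol\chi_i$ with $l\ge1$. Such a step has *length* $l$, *weight* $w(l)$ and *gain* $f(\boldsymbol y+l\boldsymbol\chi_i)-f(\boldsymbol y)$.

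In any such walk, the lengths sum to at most $|\boldsymbol x^*|\le k$, and the gains sum to $f(\boldsymbol x\vee\boldsymbol x^*)-f(\boldsymbol x)\ge g(\boldsymbol x)>0$. Also, every step satisfies $\boldsymbol x+l\boldsymbol\chi_i\le\boldsymbol y+l\boldsymbol\chi_i\le\boldsymbol c$.

If $\gamma=\beta_f$, take $K=k$ and use steps of length 1. The weights sum to at most 1, so some step gains at least $w(l)g(\boldsymbol x)$. By Definition 2, the same addition made at $\boldsymbol x$ gains at least $\beta_f$ times as much.

Otherwise $\gamma=\alpha_f/2$. Let $x_h^*$ be a largest entry of $\boldsymbol x^*$, take $K=k-x_h^*+1$, and use one step for each coordinate that has to rise. Every length is at most $x_h^*=k-K+1$. The step in coordinate $h$, if there is one, has weight at most 1. The other steps have total length at most $k-x_h^*<K$, and so total weight at most 1. Hence some step gains at least $w(l)g(\boldsymbol x)/2$. This step starts with $y_i=x_i$, so by Eq. (2) the same addition made at $\boldsymbol x$ gains at least $\alpha_f$ times as much. □

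As in the original theorem, $\mathbb E[T]$ below is the expected number of iterations until the output has the stated quality.

**Theorem 1.** *On every instance of Definition 1, POMS obtains within $\mathbb E[T]\le2ec_{\max}k^2n$ iterations a multiset $\boldsymbol x\le\boldsymbol c$ with $|\boldsymbol x|\le k$ and*

$$f(\boldsymbol x)\ \ge\ (1-e^{-\gamma})\,OPT\ \ge\ \max\{1-e^{-\beta_f},\,(\alpha_f/2)(1-e^{-\alpha_f})\}\cdot OPT.$$

*Proof.* The second inequality holds because $\alpha_f\le1$ and

$$1-e^{-\alpha_f}=(1+e^{-\alpha_f/2})(1-e^{-\alpha_f/2})\le2(1-e^{-\alpha_f/2}).$$

The first is trivial if $OPT=0$. Otherwise, take $K$ and $w$ from Lemma 1 and define

$$J_{\max}=\max\big\{j\in\{0,\dots,k\}\ \big|\ \exists\boldsymbol x\in P:\ |\boldsymbol x|\le j,\ \ g(\boldsymbol x)\le e^{-\gamma w(j)}\,OPT\big\}.$$

The solution $\boldsymbol 0$ is a witness for $j=0$, and by (A), $J_{\max}$ never decreases. Once $J_{\max}\ge K$, we have $w(J_{\max})=1$, so the witness, and hence the output, has the required quality.

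Suppose that $J_{\max}=j<K$, with witness $\boldsymbol x$. Then $g(\boldsymbol x)>0$, since otherwise $\boldsymbol x$ would be a witness for $k$. Let $\boldsymbol x'=\boldsymbol x+l\boldsymbol\chi_i$ be given by Lemma 1. Then

$$|\boldsymbol x'|\le j+l\le(K-1)+(k-K+1)=k.$$

Since $1-t\le e^{-t}$ and $w(j)+w(l)\ge w(j+l)$, we also have

$$g(\boldsymbol x')\le\big(1-\gamma w(l)\big)\,g(\boldsymbol x)\le e^{-\gamma w(l)}e^{-\gamma w(j)}\,OPT\le e^{-\gamma w(j+l)}\,OPT.$$

By (A), generating $\boldsymbol x'$ therefore makes $J_{\max}\ge j+l>j$. By (B), whatever the history, each iteration with $J_{\max}<K$ increases $J_{\max}$ with probability at least $1/(2ec_{\max}kn)$. At most $K\le k$ increases are needed, so $\mathbb E[T]\le k\cdot2ec_{\max}kn$. □

### Applications of Approximation Guarantee

**Remark 1.** If the monotone function $f$ is DR-submodular, that is, $\beta_f=1$, then Theorem 1 gives the ratio $1-1/e$.

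Suppose instead that $f$ is only submodular, meaning that $f(\boldsymbol u)+f(\boldsymbol v)\ge f(\boldsymbol u\wedge\boldsymbol v)+f(\boldsymbol u\vee\boldsymbol v)$ for all $\boldsymbol u,\boldsymbol v$, where $\wedge$ is the coordinate-wise minimum. Taking $\boldsymbol u=\boldsymbol x+\boldsymbol\chi_i$ and $\boldsymbol v=\boldsymbol y$, for $\boldsymbol x\le\boldsymbol y$ with $x_i=y_i$, shows that $\alpha_f=1$. Theorem 1 then gives at least $1-e^{-1/2}\approx0.393$ regardless of $\beta_f$. The corresponding term of (1) is $(1-1/e)/2\approx0.316$.

**Remark 2.** As $\alpha_f\to0$, the term $1-e^{-\alpha_f/2}$ is asymptotic to $\alpha_f/2$, whereas the term it replaces is asymptotic to $\alpha_f^2/2$. We do not claim that the new bound is tight.

## Conclusion

We have reproved the approximation guarantee of POMS for monotone non-negative objectives under a size constraint, with the same expected time and a ratio that is at least as large. Truncating the weight of an addition allows single units and groups of copies to be handled by one progress measure, entirely among feasible solutions.
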